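# The Roothaan algorithm for discretized Hartree-Fock problems without a uniform gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Roothaan algorithm is known either to converge or to oscillate between two states, provided that the gap above the occupied levels stays bounded away from zero along the iterations. This paper studies the algorithm in a finite basis without that assumption. The first part shows that no gap condition is needed when the two-electron integrals are arbitrary and the core Hamiltonian lies outside an algebraic hypersurface. From every initial guess, the iterates $D_k$ then converge either geometrically to an *aufbau* solution, or to a cycle of two states neither of which is an *aufbau* solution. The second part deals with arbitrary Hamiltonians. A gap of at least $c/k$ at step $k$ forces $D_{k+2}-D_k\to0$, and a gap of at least $c/k^2$ excludes limit cycles of more than two states. Two-electron Coulomb systems, with specially designed basis sets and initial guesses, show that neither exponent can be increased and that chaotic behavior can occur.

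## 1 Introduction

The oldest way of solving the Hartree-Fock (HF) equations in a finite basis is the Roothaan algorithm [13]. At each step, one builds the Fock matrix of the current density matrix $D_k$ and occupies its $N$ lowest levels. Cancès and Le Bris [7] found a Lyapunov functional for this iteration. It yields the following alternative, which is Theorem 1 of Cancès [5]: the iterates either numerically converge to an *aufbau* solution, or numerically oscillate between two states which are not *aufbau* solutions. The word "numerically" refers to the fact that only differences such as $D_{k+2}-D_k$ are shown to tend to zero.

Levitt [10] used the Łojasiewicz inequality to prove that $(D_{2k})$ and $(D_{2k+1})$ do converge. Ashida [1] extended this result to the undiscretized problem, for initial guesses with some decay. All these theorems assume *uniform well-posedness* (UWP): the gap $\gamma_k$ between the $N$-th and $(N+1)$-th eigenvalues of the $k$-th Fock matrix must be bounded below by a positive constant. This is a condition on the whole trajectory rather than on the data.

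Local convergence is analyzed in [6], where longer cycles and chaos are observed numerically for nonquadratic energies. A particular quadratic problem coming from quantum embedding is treated in [2]. To our knowledge, the literature does not say whether the alternative holds for the HF energy without UWP.

Our first purpose is to remove the assumption for generic data (section 4). We fix the two-electron integrals and take the core Hamiltonian outside an algebraic hypersurface. The full alternative of [5], with the convergence obtained in [10], then holds for every initial guess and for every way of filling degenerate levels. In the non-oscillating case the convergence is geometric, which answers for such data a question raised in [10, section 8]. If only a generic local potential may be added to the Hamiltonian, the even and odd electronic densities still converge.

Our second purpose is to find how fast the gap may close when the Hamiltonian is arbitrary. Section 5 shows that $\gamma_k\ge c/k$ is enough for $D_{k+2}-D_k\to0$, and that $\gamma_k\ge c/k^2$ excludes cycles of more than two states. Section 6 shows that both exponents are optimal. In particular, for the helium atom in a suitable basis and from suitable initial guesses, the algorithm can follow any prescribed polynomial map of a compact set into itself, although every $\gamma_k$ is positive. An exceptional set of Hamiltonians is therefore unavoidable in section 4. These basis sets are artificial, and we make no claim that such behavior occurs in standard ones.

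Section 2 fixes the notation, and section 3 gathers estimates valid for all Roothaan sequences. The whole paper concerns finite basis sets.

## 2 The discretized Hartree-Fock problem

Consider $N$ electrons in the Coulomb potential $V$ of fixed nuclei, and an orthonormal basis of $n>N$ spin-orbitals. Let $\mathcal H$ be the real vector space of Hermitian $n\times n$ matrices, with the Hilbert-Schmidt norm $\|\cdot\|$. The HF energy is
$$E^{HF}(D)=\mathrm{Tr}(hD)+\tfrac12\mathrm{Tr}(G(D)D),\qquad D\in\mathcal P=\{D\in\mathcal H:\ D^2=D,\ \mathrm{Tr}\,D=N\}.$$
The core Hamiltonian $h$ is the matrix of $-\frac12\Delta+V$. The linear map $G:\mathcal H\to\mathcal H$ is given by
$$\mathrm{Tr}(G(D)D')=\iint\frac{\rho_D(x)\rho_{D'}(x')-\sum_{\sigma,\sigma'}\tau_D(x,\sigma;x',\sigma')\,\tau_{D'}(x',\sigma';x,\sigma)}{|x-x'|}\,dx\,dx',$$
where $\tau_D$ is the kernel of $D$ and $\rho_D$ its density.

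The Fock matrix is $F(D)=h+G(D)$. Its *gap* is $\epsilon_{N+1}-\epsilon_N$, where $\epsilon_1\le\dots\le\epsilon_n$ are its eigenvalues. Let $\mathcal A(D)$ be the set of minimizers of $D'\mapsto\mathrm{Tr}(F(D)D')$ on $\mathcal P$. It consists of the projectors onto $N$ orthonormal eigenvectors associated with $\epsilon_1,\dots,\epsilon_N$, and it is a single point when the gap is positive. The HF equations read $[F(D),D]=0$, and $D$ is an *aufbau solution* if $D\in\mathcal A(D)$.

**Remark.** In sections 3 to 5, $h$ is any element of $\mathcal H$ and $G$ is any linear map such that $\mathrm{Tr}(G(D)D')=\mathrm{Tr}(G(D')D)$. The proofs are the same for real symmetric matrices, so the restricted HF model is covered. Replacing $G(D)$ by $G(D)-bD$ covers the level-shifting algorithm for any fixed shift $b$. The words "gap" and "*aufbau*" then refer to the shifted Fock matrix. ◇

## 3 General estimates on Roothaan sequences

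A *Roothaan sequence* is any sequence $(D_k)_{k\ge0}$ in $\mathcal P$ such that $D_{k+1}\in\mathcal A(D_k)$. We denote by $\gamma_k\ge0$ the gap of $F(D_k)$.

If $D_{k+1}-D_k\to0$, then $\mathrm{Tr}(F(D_k)D_k)-\min_{D\in\mathcal P}\mathrm{Tr}(F(D_k)D)\to0$. In the terminology of [5], the sequence then *numerically converges* to an *aufbau* solution. It *numerically oscillates between two states* if $D_{k+2}-D_k\to0$ and $D_{k+1}-D_k\not\to0$.

We use the symmetric functional introduced in [7],
$$E(D,D')=\mathrm{Tr}\big(h(D+D')\big)+\mathrm{Tr}(G(D)D').$$
The norm $r$ of its gradient on the compact analytic manifold $\mathcal P\times\mathcal P$ is given by
$$r(D,D')^2=\|[F(D'),D]\|^2+\|[F(D),D']\|^2 .$$
We set $E_k=E(D_k,D_{k+1})$, $\Delta_k=E_k-E_{k+1}$ and $r_k=r(D_k,D_{k+1})$. The letters $c$ and $C$ denote positive constants independent of $k$.

**Lemma 1.** *Every Roothaan sequence has the following properties.*

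1. *$\gamma_{k+1}\|D_{k+2}-D_k\|^2\le2\Delta_k$ and $r_k^2\le C\Delta_k$.*
2. *Every cluster point $(D,D')$ of $(D_k,D_{k+1})$ satisfies $D'\in\mathcal A(D)$ and $D\in\mathcal A(D')$. The sequence $(E_k)$ decreases to a critical value $E_\infty$ of $E$.*
3. *There is $\delta>0$ such that*
$$E_k-E_\infty=O(k^{-1-2\delta}),\qquad\sum_{j\ge k}\sqrt{\Delta_j}=O(k^{-\delta}).$$

The first inequality comes from [5, 7], and the proof of statement 3 follows [10]. The point is that the bound on $r_k$, and hence statement 3, does not involve the gap.

*Proof of Lemma 1.* Let $F=F(D_{k+1})$ and $Q=D_k-D_{k+2}$, so that $\Delta_k=\mathrm{Tr}(FQ)$. Let $\mu$ be the midpoint of the $N$-th and $(N+1)$-th eigenvalues of $F$. The matrix
$$M=|F-\mu|=(F-\mu)(1-2D_{k+2})$$
commutes with $D_{k+2}$ and satisfies $M\ge\gamma_{k+1}/2$. Expanding $Q^2$ gives the classical identity (compare [3])
$$\mathrm{Tr}(MQ^2)=\mathrm{Tr}\big(M(1-2D_{k+2})D_k\big)+\mathrm{Tr}(MD_{k+2})=\mathrm{Tr}\big((F-\mu)Q\big)=\Delta_k .$$
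The first inequality follows. Since $[F(D_k),D_{k+1}]=0$ and $[F,D_{k+2}]=0$, we also have
$$r_k^2=\|[F-\mu,Q]\|^2\le4\,\mathrm{Tr}(M^2Q^2)\le4\|M\|\,\Delta_k,$$
and $\|M\|$ is bounded because $\mathcal P$ is compact. This proves statement 1.

The sequence $(E_k)$ is nonincreasing and bounded, so that
$$\Delta_k=\mathrm{Tr}(F(D_{k+1})D_k)-\min_{D\in\mathcal P}\mathrm{Tr}(F(D_{k+1})D)\longrightarrow0 .$$
Statement 2 follows by passing to the limit in this relation and in $D_{k+1}\in\mathcal A(D_k)$.

The Łojasiewicz inequality [11] states that a real analytic function $f$ satisfies $|f-f(a)|^\theta\le C|\nabla f|$ near any given point $a$, for some $\theta\in(\frac12,1)$. Cover the level set $\{E=E_\infty\}$ by finitely many such neighborhoods, and put $e_k=E_k-E_\infty$. For some $\theta\in(\frac12,1)$ and all large $k$, we obtain
$$e_k^\theta\le Cr_k\le C\sqrt{\Delta_k}.$$
We may assume that no $e_k$ vanishes. The convexity of $s^{1-2\theta}$ and the concavity of $s^{1-\theta}$ then give
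$$e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)e_k^{-2\theta}\Delta_k\ge c,\qquad e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}\Delta_k\ge c\sqrt{\Delta_k}.$$
Summing these inequalities proves statement 3, with $\delta=(1-\theta)/(2\theta-1)$. ◇

## 4 Generic core Hamiltonians: no gap condition is needed

A property is said to hold for *generic* $h$ in an affine space if it holds outside the zero set of a nonzero polynomial on that space. It then holds on an open dense set of full measure. In this section $G$ is fixed and arbitrary.

**Theorem 1.** *For generic $h\in\mathcal H$, every Roothaan sequence satisfies*
$$\sum_{j\ge k}\|D_{j+2}-D_j\|=O(k^{-\delta})$$
*for some $\delta>0$. The limits $D=\lim D_{2k}$ and $D'=\lim D_{2k+1}$ therefore exist, and*

- *either $D=D'$, in which case $D$ is an aufbau solution, $F(D)$ has a positive gap, and $\|D_k-D\|\le Ce^{-ck}$;*
- *or $D\ne D'$, in which case neither $D$ nor $D'$ is an aufbau solution.*

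The exceptional set does not depend on the initial guess. One may also want to perturb a given Hamiltonian only within a restricted class, for instance to preserve a symmetry. The observables of that class then converge along the even and the odd iterates.

**Theorem 2.** *Let $h_0\in\mathcal H$, let $\mathcal V$ be a linear subspace of $\mathcal H$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. For generic $h\in h_0+\mathcal V$, every Roothaan sequence satisfies, for some $\delta>0$,*
$$\sum_{j\ge k}\|\Pi(D_{j+2}-D_j)\|=O(k^{-\delta}).$$

As an example, let $\mathcal V$ consist of the matrices $V_w$ of the bounded real local potentials $w$. For $A\in\mathcal H$ we have $\int w\rho_A=\mathrm{Tr}(V_w\,\Pi A)$, whence $\|\rho_A\|_{L^1}\le\sqrt n\,\|\Pi A\|$. Thus, for any molecule and any finite basis, adding a generic local potential makes $(\rho_{D_{2k}})$ and $(\rho_{D_{2k+1}})$ converge in $L^1$ from every initial guess.

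**Remark.** The known results on generic linear perturbations of semialgebraic functions [8] do not apply directly. They would require independent perturbations in $D$ and $D'$, whereas $h$ acts only on $D+D'$. In fact, the critical points of $E$ need not be isolated for generic $h$. For $n=2$, $N=1$ and $G(D)=D$, the functional $E$ equals $\frac12\|D+D'+h\|^2$ up to a constant. It has a continuum of minimizers for every small $h$. ◇

What a generic $h$ does control is the sum $D+D'$. This suffices, because $D_{k+2}-D_k$ is the difference of two consecutive sums. The next two lemmas are proved at the end of the section.

**Lemma 2.** *For generic $h\in h_0+\mathcal V$, each critical value $\lambda$ of $E$ has the following property. There exist $\Sigma_\lambda\in\mathcal V$ and $C,\eta>0$ such that, on $\mathcal P\times\mathcal P$,*
$$\|\Pi(D+D')-\Sigma_\lambda\|\le C\,r(D,D')\qquad\text{whenever }|E(D,D')-\lambda|<\eta .\tag{1}$$

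**Lemma 3.** *For generic $h\in\mathcal H$ and every solution $D\in\mathcal P$ of the HF equations, $(D,D)$ is a nondegenerate critical point of $E$. Moreover, the restrictions of $F(D)$ to $\mathrm{Ran}\,D$ and $\mathrm{Ker}\,D$ have no common eigenvalue.*

Lemma 2 is a form of a principle from singularity theory, found in Teissier's idealistic Bertini theorem [15] and in the strict Thom condition of Kurdyka and Parusiński [9]. It matters that $r$ appears to the first power in (1), since Lemma 1 provides the summability of $(r_k)$.

*Proof of Theorem 2.* We apply (1) with $\lambda=E_\infty$ to the pairs $(D_k,D_{k+1})$ and $(D_{k+1},D_{k+2})$. For large $k$,
$$\|\Pi(D_{k+2}-D_k)\|\le C(r_k+r_{k+1})\le C\big(\sqrt{\Delta_k}+\sqrt{\Delta_{k+1}}\big).$$
The result follows from statement 3 of Lemma 1. ◇

*Proof of Theorem 1.* Let $h$ satisfy the conclusions of Lemma 3 and of Lemma 2 with $\mathcal V=\mathcal H$. The preceding proof gives the first estimate, and so the limits $D$ and $D'$ exist. By Lemma 1, $D'\in\mathcal A(D)$ and $D\in\mathcal A(D')$. In particular $r(D,D')=0$.

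Suppose that $D$ is an *aufbau* solution. Then $r(D,D)=0$, and $E(D,D)=E(D,D')=E_\infty$ because $D$ and $D'$ both belong to $\mathcal A(D)$. Applying (1) to both pairs gives
$$2D=\Sigma_{E_\infty}=D+D',$$
so that $D=D'$. The same argument applies to $D'$. This settles the case $D\ne D'$.

If $D=D'$, then $D\in\mathcal A(D)$, and the gap of $F(D)$ is positive by Lemma 3. Since $(D,D)$ is a nondegenerate critical point, we have for large $k$
$$\|D_k-D\|^2+(E_k-E_\infty)\le Cr_k^2\le C(E_k-E_{k+1}).$$
Hence $E_k-E_\infty$ decays geometrically, and so does $\|D_k-D\|$. ◇

The proofs of the lemmas use the following standard facts on semialgebraic sets [4].

- A set defined from semialgebraic data by a first-order formula is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic set has a cylindrical decomposition into finitely many analytic cells. If its interior is empty, it lies in the zero set of a nonzero polynomial.
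- A smooth semialgebraic function has finitely many critical values.

We also use Puiseux's theorem with parameters [12], in the following form.

**(P)** *Let $U\subset\mathbb R^d$ be an open ball and let $\xi:U\times(0,1)\to\mathbb R^{d'}$ be bounded and semialgebraic. There exist an open ball $U'\subset U$, a number $s_0\in(0,1)$ and an integer $m\ge1$ such that $(v,s)\mapsto\xi(v,s^m)$ extends analytically from $U'\times(0,s_0)$ to $U'\times(-s_0,s_0)$.*

The theorem is usually stated for analytic $\xi$. A cell decomposition reduces the statement above to that case.

*Proof of Lemma 2.* Write $h=h_0+v$ and $\xi=(D,D')$, and indicate the dependence on $v$ by a subscript. The set of pairs $(v,\lambda)$ such that $\lambda$ is a critical value of $E_v$ is semialgebraic, with finite fibers over $\mathcal V$. After removing a semialgebraic set with empty interior, we can therefore split $\mathcal V$ into finitely many open semialgebraic sets on which the critical values are given by finitely many analytic semialgebraic functions.

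Fix one such set $U$ and one such function $\lambda(v)$, and put
$$f(v,\xi)=E_v(\xi)-\lambda(v),\qquad\text{so that}\qquad\nabla_vf(v,\xi)=\Pi(D+D')-\nabla\lambda(v).$$
Let $\mathcal B$ be the set of $v\in U$ such that, for every $s\in(0,1)$, some $\xi\in\mathcal P\times\mathcal P$ satisfies
$$|f(v,\xi)|<s,\qquad r_v(\xi)<s\,\|\nabla_vf(v,\xi)\|.\tag{2}$$
For $v\in U\setminus\mathcal B$, inequality (1) holds with $\Sigma_\lambda=\nabla\lambda(v)$. Since $\mathcal B$ is semialgebraic, it remains to show that its interior is empty.

Suppose that $\mathcal B$ contains a ball. Choose a semialgebraic solution $\xi(v,s)$ of (2) over this ball and apply (P). The maps
$$\tilde\xi(v,s)=\xi(v,s^m),\qquad g(v,s)=f(v,\tilde\xi(v,s))$$
extend analytically to $U'\times(-s_0,s_0)$, and $g(v,0)=0$ by (2).

We claim that there is $v_*\in U'$ such that
$$\|\nabla_vg(v_*,s)\|\le C\,|\partial_sg(v_*,s)|\qquad\text{for small }s>0.\tag{3}$$
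This is trivial if $g\equiv0$. Otherwise $g=s^ja(v,s)$, where $j\ge1$, $a$ is analytic, and $a(v_*,0)\ne0$ for some $v_*$. The left-hand side of (3) is then $O(s^j)$, while $|\partial_sg(v_*,s)|\ge cs^{j-1}$. This proves the claim.

For small $s>0$, the first derivatives of $\tilde\xi$ at $(v_*,s)$ are bounded and tangent to $\mathcal P\times\mathcal P$. At these points the chain rule gives
$$|\partial_sg|\le C\,r_{v_*}(\tilde\xi),\qquad\|\nabla_vg-(\nabla_vf)(v_*,\tilde\xi)\|\le C\,r_{v_*}(\tilde\xi).$$
Together with (3) and (2), this yields
$$\|(\nabla_vf)(v_*,\tilde\xi)\|\le C\,r_{v_*}(\tilde\xi)<Cs^m\|(\nabla_vf)(v_*,\tilde\xi)\|,$$
which is impossible for small $s$. ◇

*Proof of Lemma 3.* Let
$$\mathcal Z=\{(h,D)\in\mathcal H\times\mathcal P:\ [h+G(D),D]=0\}.$$
The matrices commuting with $D$ form the normal space to $\mathcal P$ at $D$, so $\dim\mathcal Z=\dim\mathcal H$. The set $\mathcal Z$ is the disjoint union of the lines $t\mapsto(h-tD,D)$. Each of them meets $\mathcal Z_0=\mathcal Z\cap\{\mathrm{Tr}(hD)=0\}$ exactly once, so $\dim\mathcal Z_0=\dim\mathcal H-1$.

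Replacing $h$ by $h-tD$ adds to $E(A,A')$ the quantity
$$\tfrac t2\big(\|A-D\|^2+\|A'-D\|^2\big)-2tN .$$
It thus adds $t$ times the identity to the Hessian at the critical point $(D,D)$. It also shifts the eigenvalues of $F(D)$ on $\mathrm{Ran}\,D$ by $-t$, and leaves the others unchanged.

Each line therefore contains only finitely many points at which a conclusion of the lemma fails. These points form a semialgebraic set which maps to $\mathcal Z_0$ with finite fibers. Its dimension is at most $\dim\mathcal H-1$, so its projection to $\mathcal H$ has empty interior. ◇

## 5 Arbitrary Hamiltonians: how fast the gap may close

A given molecule may belong to the exceptional set of Theorem 1. In that case UWP can still be replaced by weaker conditions.

**Theorem 3.** *Let $h$ and $G$ be arbitrary and let $(D_k)$ be a Roothaan sequence.*

1. *If $\gamma_k\ge c/k$ for all large $k$, then $\|D_{k+2}-D_k\|=O(k^{-\delta})$ for some $\delta>0$. The sequence thus either numerically converges to an aufbau solution or numerically oscillates between two states.*
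2. *If $\gamma_k\ge c/k^2$ for all large $k$, then $\frac1k\sum_{j\le k}\|D_{j+2}-D_j\|\to0$. In particular, if $D_k-L_k\to0$ for some periodic sequence $(L_k)$, then $L_{k+2}=L_k$ for all $k$.*

*Proof.* In the first case, Lemma 1 gives
$$\|D_{k+2}-D_k\|^2\le Ck\,(E_k-E_\infty)=O(k^{-2\delta}).$$
In the second case it gives $\|D_{k+2}-D_k\|/k\le C\sqrt{\Delta_k}$ for large $k$. The right-hand side is summable, so the averages tend to zero by Kronecker's lemma. If $D_k-L_k\to0$, these averages also tend to the mean of $\|L_{k+2}-L_k\|$ over a period, which must then vanish. ◇

**Remark.** Let $(D,D')$ be a cluster point of $(D_k,D_{k+1})$ with $D\ne D'$. By statement 2 of Lemma 1, neither state can be an *aufbau* solution with a positive gap. Under UWP every cluster point has a positive gap, and Theorem 1 of [5] is recovered. Under the assumptions of Theorem 3, we do not exclude that one of the two states is an *aufbau* solution with zero gap. ◇

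## 6 Two-electron systems for which the alternative fails

In this section $N=2$, the nuclei are arbitrary, and $h$ and $G$ are the Coulomb matrices of section 2. A *basis set* is a finite orthonormal family of real functions in $C_c^\infty(\mathbb R^3)$, each taken with both spins. In the following examples all the gaps are positive, so the initial guess determines the sequence uniquely.

**Theorem 4.** *For every $\alpha>1$, there exist a basis set and an initial guess such that $\gamma_k\ge c(k+1)^{-\alpha}$ for all $k$, and $\|D_{k+2}-D_k\|=2$ for infinitely many $k$.*

**Theorem 5.** *Let $\alpha>2$, let $T:\mathbb R^p\to\mathbb R^p$ be a polynomial map, and let $K$ be a nonempty compact set with $T(K)\subset K$. There exist a basis set and continuous injective maps $\Theta_0,\dots,\Theta_3:K\to\mathcal P$, with disjoint images, such that the following holds. For each $z\in K$, there is an initial guess for which $\gamma_k\ge c(k+1)^{-\alpha}$ for all $k$, and*
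$$D_k-\Theta_{k\bmod4}(T^kz)\longrightarrow0 .$$

Taking for $K$ a single point gives a limit cycle of four states. Both exponents in Theorem 3 are therefore optimal. The logistic map $T(z)=4z(1-z)$ on $[0,1]$ gives, in a single basis set, limit cycles of every period divisible by four, as well as sequences that follow the chaotic orbits of $T$.

The idea of encoding another problem in a HF problem is familiar from complexity theory (see for instance [16]). Here we encode the alternating minimization of a biquadratic form, exactly and with the true Coulomb interaction.

A *biquadratic form* on a product $X\times Y$ of Euclidean spaces is a finite sum
$$B(\varphi,\psi)=\sum_i\langle\varphi,A_i\varphi\rangle\langle\psi,B_i\psi\rangle$$
with symmetric matrices $A_i$ and $B_i$. We write $B(\varphi,\cdot)$ and $B(\cdot,\psi)$ for the symmetric matrices of the partial quadratic forms. The tensor product of two such forms is defined by taking Kronecker products of their matrices. Thus $(B\otimes\tilde B)(\varphi\otimes\tilde\varphi,\cdot)=B(\varphi,\cdot)\otimes\tilde B(\tilde\varphi,\cdot)$, and likewise in the other variable.

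A *ground state* of a symmetric matrix is a unit eigenvector for its lowest eigenvalue. For a normalized real orbital $\varphi$, we write $P_\varphi=\varphi\varphi^T\otimes I_2\in\mathcal P$ for the state in which $\varphi$ is doubly occupied.

We need three lemmas, whose proofs close the section. The first one carries out the encoding.

**Lemma 4.** *Let $S,S'$ be biquadratic forms on $X\times Y$. Let $X_0,X_1$ be two copies of $X$, and $Y_0,Y_1$ two copies of $Y$. There exist $\kappa>0$ and a basis set, whose real span is identified isometrically with $X_0\oplus X_1\oplus Y_0\oplus Y_1$, with the following property. Suppose that $D_k=P_\varphi$, and set*
$$M=S(\varphi,\cdot)\oplus S'(\varphi,\cdot)\ \text{ on }Y_j\oplus Y_{1-j}\qquad\text{if }\varphi\in X_j,$$
$$M=S(\cdot,\varphi)\oplus S'(\cdot,\varphi)\ \text{ on }X_j\oplus X_{1-j}\qquad\text{if }\varphi\in Y_j.$$
*Then $\gamma_k$ is $\kappa$ times the difference of the two lowest eigenvalues of $M$. If $\gamma_k>0$, then $D_{k+1}=P_\psi$, where $\psi$ is a ground state of $M$.*

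We say that a step *uses* $S$ or $S'$ according to the block which contains the ground state. The index $j$ changes exactly when $S'$ is used.

The second lemma provides a system whose energy decreases slowly. Fix an integer $q\ge2$, and number the coordinates of $\mathbb R^2$ and $\mathbb R^q$ from $0$, with basis vectors $e_0,e_1,\dots$. Let $Z(y_0,\dots,y_{q-1})=(y_1,\dots,y_{q-1},0)$. For $0<\lambda\le1$, set
$$R_\lambda(x,y)=|x_0Zy-\lambda^{-1}x_1y|^2\quad\text{on }\mathbb R^2\times\mathbb R^q,\qquad x(t)=\frac{(1,t)}{\sqrt{1+t^2}} .$$

**Lemma 5.** *For fixed $\lambda$, the following holds as $t\to0^+$.*

1. *The matrix $R_\lambda(x(t),\cdot)$ tends to $I-e_0e_0^T$, and its lowest eigenvalue is $(1+o(1))(t/\lambda)^{2q}$. For $\lambda=1$, it has a ground state $y(t)\to e_0$ such that $y_1(t)-ty_0(t)=-(1+o(1))t^{2q-1}$.*
2. *The matrix $R_\lambda(\cdot,y(t))$ tends to $\mathrm{diag}(0,\lambda^{-2})$, and its lowest eigenvalue is $(1+o(1))t^{2q}$. A ground state is $x(s_\lambda(t))$, where*
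$$s_\lambda(t)=\lambda\big(t-(q+o(1))t^{2q-1}\big).$$

The third lemma describes a rank-one perturbation.

**Lemma 6.** *Let $M\to I-e_0e_0^T$ be symmetric matrices with lowest eigenvalue $m$ and ground state $y\to e_0$, and let $\ell\to e_1$. The lowest eigenvalue of $M+\ell\ell^T$ is*
$$m+(\tfrac12+o(1))\langle\ell,y\rangle^2,$$
*with an eigenvector of the form $y-\frac12\langle\ell,y\rangle(e_1+o(1))$.*

*Proof of Theorem 4.* We couple the slow system to a timer which triggers a change of copy at increasingly distant times. The mechanism is modeled on Bowen's heteroclinic attractor (see [14]).

Choose $q$ such that $1+\frac1{q-1}\le\alpha$, and define $\lambda$ by $\lambda^{-2q}=8$. For $v=(v_1,v_2,v_3)\in\mathbb R^3$, set
$$Av=(2v_1,\ v_2,\ 2^{-9}v_3),\qquad v^\flat=(v_3,v_2,v_1),\qquad\omega(v)=\tfrac12v_2^2-v_1^2 .$$
Define two biquadratic forms on $\mathbb R^3\times\mathbb R^3$ by
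$$\Gamma(u,v)=6|u|^2|v|^2-\langle v,Au\rangle^2,\qquad\Gamma'(u,v)=|u|^2\big(7|v|^2-|Av|^2+\omega(v)\big)-\langle u,v^\flat\rangle^2 .$$
Both are at least $1$ on unit vectors. We apply Lemma 4 with
$$X=\mathbb R^2\otimes\mathbb R^3,\qquad Y=\mathbb R^q\otimes\mathbb R^3,\qquad S=R_1\otimes\Gamma,\qquad S'=R_\lambda\otimes\Gamma' .$$
For $0<\tau,\sigma\le1$, let $[\tau,\sigma]$ be the normalization of $(\tau,1,\sigma)$. Such a vector $v$ satisfies $|Av|^2\ge v_2^2\ge\frac13$. The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors. Lemma 5 therefore describes the two kinds of steps, with errors uniform in $\tau$ and $\sigma$.

*Step from $x(t)\otimes u$, where $u=[\tau,\sigma]$ and $\tau\le\frac12$.* The block $S$ has the eigenvalue $(6-|Au|^2+o(1))t^{2q}$, with eigenvector $y(t)\otimes Au$. Its other eigenvalues are at least $(6+o(1))t^{2q}$. The block $S'$ is at least $(8+o(1))t^{2q}$. The step thus uses $S$ and leads to $y(t)\otimes[2\tau,2^{-9}\sigma]$.

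*Step from $y(t)\otimes v$, where $v=[\tau,\sigma]$ and either $\tau\le\frac14$ or $\tau=1$.* Put $a=6-|Av|^2$. Up to $o(t^{2q})$, the three lowest eigenvalues of the two blocks are $t^{2q}$ times
$$a,\ 6,\ 6\quad\text{for }S,\qquad a+\omega(v),\ a+\omega(v)+1,\ a+\omega(v)+1\quad\text{for }S'.$$
The remaining eigenvalues stay away from zero. There are two cases.

- If $\tau\le\frac14$, then $\omega(v)\ge\frac7{48}$. The step uses $S$ and leads to $x(s_1(t))\otimes[2\tau,2^{-9}\sigma]$.
- If $\tau=1$, then $\omega(v)\le-\frac16$. The step uses $S'$ and leads to $x(s_\lambda(t))\otimes[\sigma,1]$.

We fix $t_0$ so small that, for $0<t\le t_0$, these conclusions hold, the new parameter lies in $(0,t]$, and $\gamma_k\ge\kappa t^{2q}/8$. We start from $x(t_0)\otimes[\frac12,1]\in X_0$.

By induction, the sequence splits into phases $j=0,1,\dots$, where phase $j$ begins in a copy of $X$ with timer $[2^{-9^j},1]$. Indeed, since $9^j$ is odd, the state reached after $9^j$ steps lies in a copy of $Y$, and its timer is $[1,2^{-9^{j+1}}]$. At the earlier visits to $Y$ during the phase, $\tau$ is one of $\frac14,\frac1{16},\dots$. The following step uses $S'$ and opens phase $j+1$.

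At the end of each phase, two iterates $D_k$ and $D_{k+2}$ are thus carried by different copies of $X$. They are mutually orthogonal projectors of rank two, so $\|D_{k+2}-D_k\|=2$.

It remains to bound $t$ from below. Put $\zeta=t^{2-2q}$. By Lemma 5, a step using $S$ increases $\zeta$ by at most a constant $C$. A step using $S'$ replaces it by at most $\lambda^{2-2q}(\zeta+C)\le8(\zeta+C)$. The value $\zeta_j$ at the beginning of phase $j$ therefore satisfies
$$\zeta_{j+1}\le8(\zeta_j+2C\,9^j).$$
Hence $\zeta=O(9^j)$ throughout phase $j$. During that phase $k+1\ge9^{j-1}$, and so
$$\gamma_k\ge\tfrac\kappa8\,\zeta^{-q/(q-1)}\ge c\,(k+1)^{-1-1/(q-1)}\ge c\,(k+1)^{-\alpha}.\qquad◇$$

*Proof of Theorem 5.* We first encode $T$. Let $d\ge1$ be at least its degree, and let $W$ be the Euclidean space with coordinates $w_\nu$, where $\nu\in\mathbb N^p$ and $|\nu|\le d$. Let $w(z)$ be the normalization of $(z^\nu)_{|\nu|\le d}$. Let $\Lambda_i$ be the linear form on $W$ such that $\Lambda_i((z^\nu)_\nu)=T_i(z)$, and let $1_i$ be the $i$-th unit multi-index. The biquadratic form
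$$Q(w,w')=\sum_{i=1}^p\ \sum_{|\nu|<d}\big(w_0\,w'_{\nu+1_i}-\Lambda_i(w)\,w'_\nu\big)^2$$
is nonnegative, and the kernel of $Q(w(z),\cdot)$ is spanned by $w(Tz)$. By compactness, the second eigenvalue of this matrix is bounded away from zero for $z\in K$. We put $Q^\dagger(w,w')=Q(w',w)$.

We next modify the slow system so that it changes copy at every second step. Choose $q$ such that $2+\frac1{q-1}\le\alpha$. For $x\in\mathbb R^2$, put $x^\perp=(-x_1,x_0)$ and $\ell_x=(-x_1,x_0,0,\dots,0)\in\mathbb R^q$. Define biquadratic forms $U,U'$ on $\mathbb R^2\times(\mathbb R^q\otimes\mathbb R^2)$ by
$$U(x,\cdot)=R_1(x,\cdot)\otimes I+I\otimes x^\perp(x^\perp)^T,\qquad U'(x,\cdot)=\big(R_1(x,\cdot)+\ell_x\ell_x^T\big)\otimes I .$$
Let $\mathbf 1$ denote the form $(a,b)\mapsto|a|^2|b|^2$. We apply Lemma 4 with
$$X=\mathbb R^2\otimes W,\qquad Y=\mathbb R^q\otimes\mathbb R^2\otimes W,\qquad S=U\otimes\mathbf 1+\mathbf 1\otimes Q,\qquad S'=U'\otimes\mathbf 1+\mathbf 1\otimes Q^\dagger .$$

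*Step from $x(t)\otimes w(z)$, where $z\in K$.* Let $m$ be the lowest eigenvalue of $R_1(x(t),\cdot)$. The block $S$ has the simple lowest eigenvalue $m$, with ground state $y(t)\otimes x(t)\otimes w(Tz)$. The rest of its spectrum stays at a distance from $m$ which is bounded below.

By Lemma 5, $\langle\ell_{x(t)},y(t)\rangle=-(1+o(1))t^{2q-1}$. Lemma 6 and the inequality $Q^\dagger\ge0$ then show that the block $S'$ is at least $m+(\frac12+o(1))t^{4q-2}$. The step therefore uses $S$.

*Step from $y(t)\otimes x(t)\otimes w(z)$, where $z\in K$.* Let $\tilde m$ be the lowest eigenvalue of $M=R_1(\cdot,y(t))$. Its ground state is $x(s)$, with $s=s_1(t)$. We have
$$U(\cdot,y(t)\otimes x(t))=M+\ell\ell^T,\qquad U'(\cdot,y(t)\otimes x(t))=M+\ell'\ell'^T,$$
where $\ell=x(t)^\perp$ and $\ell'=(-y_1(t),y_0(t))$ both tend to $e_1$. Lemma 5 gives
$$\langle\ell,x(s)\rangle=-(q+o(1))t^{2q-1},\qquad\langle\ell',x(s)\rangle=-(q-1+o(1))t^{2q-1}.$$
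By Lemma 6, the lowest eigenvalues of these two matrices are respectively
$$\tilde m+\big(\tfrac12q^2+o(1)\big)t^{4q-2}\qquad\text{and}\qquad\tilde m+\big(\tfrac12(q-1)^2+o(1)\big)t^{4q-2}.$$
The first number is a lower bound for the block $S$. The second is the lowest eigenvalue of the block $S'$, and it is simple and uniformly separated from the rest of that block. The step therefore uses $S'$. By Lemma 6 again, it leads to $x(t')\otimes w(Tz)$, with
$$t'=s+\big(\tfrac{q-1}2+o(1)\big)t^{2q-1}=t-\big(\tfrac{q+1}2+o(1)\big)t^{2q-1}.\tag{4}$$

In both steps $\gamma_k\ge\kappa t^{4q-2}/4$ for $0<t\le t_0$, where $t_0$ is small and independent of $z$. Starting from $x(t_0)\otimes w(z)\in X_0$, the sequence visits $X_0,Y_0,X_1,Y_1$ cyclically, and its last factor at step $k$ is $w(T^kz)$. By (4), $t$ decreases to $0$ and $t^{2-2q}$ increases by a bounded amount at each step. Hence
$$\gamma_k\ge c\,(k+1)^{-2-1/(q-1)}\ge c\,(k+1)^{-\alpha}.$$
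Finally, we define $\Theta_{2j}(z)=P_{e_0\otimes w(z)}$ in the copy $X_j$, and $\Theta_{2j+1}(z)=P_{e_0\otimes e_0\otimes w(z)}$ in the copy $Y_j$. These maps are continuous and have disjoint images. They are injective because the line spanned by $w(z)$ determines $z$. The stated limit holds since $x(t)$ and $y(t)$ tend to $e_0$. ◇

*Proof of Lemma 4.* On $\mathcal X\times\mathcal Y$, where $\mathcal X=X_0\oplus X_1$ and $\mathcal Y=Y_0\oplus Y_1$, consider the form
$$B(\varphi,\psi)=\sum_{j=0,1}\big(S(\varphi_j,\psi_j)+S'(\varphi_{1-j},\psi_j)\big).$$
Its partial matrices are the matrices $M$ of the statement.

Choose finitely many $u_a\in\mathcal X$ such that the matrices $u_au_a^T$ span the symmetric matrices. After multiplying the $u_a$ by $(\sum_au_au_a^T)^{-1/2}$, we may assume that $\sum_au_au_a^T=I$. Choose $v_b\in\mathcal Y$ in the same way. There are then real numbers $B_{ab}$ such that
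$$B(\varphi,\psi)=\sum_{a,b}B_{ab}\langle u_a,\varphi\rangle^2\langle v_b,\psi\rangle^2 .$$

Place the origin of $\mathbb R^3$ at distance at least $20$ from the nuclei. Let $\Omega$ and $\Omega'$ be the open unit balls centered at the origin and at a point of norm $10$. Choose distinct points $\xi_b\in\Omega'$ with $|\xi_b|=10$. Let $g_b\in C_c^\infty(\Omega')$ be normalized real functions with disjoint supports, $g_b$ being radial about $\xi_b$. By Newton's theorem, $g_b^2$ generates the potential $|x-\xi_b|^{-1}$ in $\Omega$.

Let $p_a,p'_a\in C_c^\infty(\Omega)$ be real radial functions supported in pairwise disjoint shells, with $p_a\ge0$ and $\int p_a^2=\int p_a'^2=\frac12$. The functions $1$ and $|x-\xi_b|^{-1}$ are linearly independent on every ball in $\Omega$, because they are analytic off the points $\xi_b$ and have distinct singularities. We can therefore find a real $\sigma_a\in C_c^\infty(\{p_a>0\})$ such that
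$$\int\sigma_a=0,\qquad\int\frac{\sigma_a(x)}{|x-\xi_b|}\,dx=\tfrac12B_{ab}\quad\text{for all }b.$$
Fix $\kappa>0$ so small that $\kappa|B|\le\frac15$ on unit vectors, and that $p_a^2+\kappa\sigma_a>0$ on the support of $\sigma_a$. The functions
$$f_a=(p_a^2+\kappa\sigma_a)^{1/2}+p'_a$$
are then smooth and normalized, with disjoint supports. Newton's theorem gives
$$2\iint\frac{f_a(x)^2\,g_b(x')^2}{|x-x'|}\,dx\,dx'=\tfrac15+\kappa B_{ab}.\tag{5}$$

Identity (5) does not depend on the radial profiles of $p'_a$ and $g_b$. Multiply one of these profiles by $\cos(\beta\varrho^2)$, where $\varrho$ is the distance to its center, and restore its norm. The energy $\int(\frac12|\nabla f|^2+Vf^2)$ of the corresponding function $f=f_a$ or $f=g_b$ is continuous in $\beta\ge0$ and tends to $+\infty$ with $\beta$. We may thus arrange that all the $f_a$ and $g_b$ have the same energy $\epsilon_0$.

We identify $\varphi\in\mathcal X$ with $\sum_a\langle u_a,\varphi\rangle f_a$, and $\psi\in\mathcal Y$ with $\sum_b\langle v_b,\psi\rangle g_b$. This is an isometry, and the core Hamiltonian on its range is $\epsilon_0I$. For a unit vector $\varphi\in\mathcal X$, we have $F(P_\varphi)=(\epsilon_0+2J_\varphi-K_\varphi)\otimes I_2$, where
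$$\langle\chi,J_\varphi\chi\rangle=\iint\frac{\varphi(x)^2\chi(x')^2}{|x-x'|}\,dx\,dx',\qquad\langle\chi,K_\varphi\chi\rangle=\iint\frac{(\varphi\chi)(x)\,(\varphi\chi)(x')}{|x-x'|}\,dx\,dx' .$$
Since $\Omega$ and $\Omega'$ are disjoint, the matrix $2J_\varphi-K_\varphi$ is block diagonal on $\mathcal X\oplus\mathcal Y$, and $K_\varphi$ vanishes on $\mathcal Y$. By (5), the block on $\mathcal Y$ equals $\frac15+\kappa B(\varphi,\cdot)$, which is at most $\frac25$. On $\mathcal X$, the Cauchy-Schwarz inequality gives $K_\varphi\le J_\varphi$, and $J_\varphi\ge\frac12$ because $\Omega$ has diameter $2$.

The two lowest spatial levels therefore belong to the block on $\mathcal Y$, and spin doubles each of them. This proves the assertion for $\varphi\in\mathcal X$. The argument is the same for $\varphi\in\mathcal Y$. ◇

*Proof of Lemma 5.* Let $\mu(t)$ be the lowest eigenvalue of $H(t)=(Z-t)^T(Z-t)$. Since $H(0)=I-e_0e_0^T$, this eigenvalue is simple and analytic near $0$, with an analytic unit eigenvector $y(t)$ such that $y(0)=e_0$. The other eigenvalues tend to $1$, and $\det H(t)=t^{2q}$. Hence
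$$\mu(t)=(1+O(t))\,t^{2q},\qquad\mu'(t)=(2q+O(t))\,t^{2q-1}.$$
We have $R_\lambda(x(t),\cdot)=H(t/\lambda)/(1+t^2)$. The component $0$ of the equation $H(t)y=\mu y$ reads $-t(y_1-ty_0)=\mu y_0$. This proves statement 1.

Put $b=\langle y,Zy\rangle$, with $y=y(t)$. First-order perturbation theory gives $\mu'=2(t-b)$, and by definition $\mu=|Zy|^2-2tb+t^2$. Thus $b=t-\mu'/2$ and $|Zy|^2-b^2=\mu-\mu'^2/4$. The matrix
$$R_\lambda(\cdot,y)=\begin{pmatrix}|Zy|^2&-b/\lambda\\-b/\lambda&\lambda^{-2}\end{pmatrix}$$
tends to $\mathrm{diag}(0,\lambda^{-2})$ and has determinant $\lambda^{-2}(\mu-\mu'^2/4)$. Since $q\ge2$, its lowest eigenvalue is $\tilde m=(1+o(1))t^{2q}$. The second row of the eigenvalue equation gives $s_\lambda(t)=\lambda b/(1-\lambda^2\tilde m)$, and statement 2 follows. ◇

*Proof of Lemma 6.* The matrix $M+\ell\ell^T$ tends to $I-e_0e_0^T+e_1e_1^T$. Its lowest eigenvalue $m'$ is therefore simple and tends to $0$. It has an eigenvector $y+\eta$ with $\eta\perp y$. Put $\beta=\langle\ell,y+\eta\rangle$. Projecting the eigenvalue equation onto $y$ and onto $y^\perp$, we get
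$$m'-m=\beta\langle\ell,y\rangle,\qquad(M-m')\eta=-\beta\big(\ell-\langle\ell,y\rangle y\big).$$
The eigenvalues of $M-m'$ on $y^\perp$ tend to $1$, so $\eta=-\beta(e_1+o(1))$. It follows that $\beta=\langle\ell,y\rangle-(1+o(1))\beta$, that is $\beta=(\frac12+o(1))\langle\ell,y\rangle$. Both assertions follow. ◇
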